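\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Complexity of Optimal Randomized Metric Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In metric voting, $n$ voters rank $m$ candidates by distance in an unknown metric, and we seek a lottery over the candidates with small \emph{distortion}. The best lottery for a given election can be found by solving a large linear program. We show that this can be avoided at an arbitrarily small loss: a deterministic algorithm finds a lottery within $\eps$ of the instance-optimal distortion using $nm\min\{n,m\}\cdot\poly(\log(nm),1/\eps)$ real arithmetic operations. Consequently, a rule that can draw random ballots comes within $\eps$ of the optimal worst-case distortion, whose value is still unknown, using $m\cdot\poly(\log m,1/\eps)$ operations. This dependence on $m$ is optimal up to logarithmic factors.

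The exact problem, in contrast, is as hard as linear programming. It is P-complete, even for the distortion of one given candidate. When ballots carry weights, it has a strongly polynomial algorithm if and only if linear programming does. If the metric must be a line, tree or Euclidean metric, with ties allowed, then computing the distortion of a given candidate is NP-hard.
\end{abstract}

\section{Introduction}

A voting rule usually sees how the voters rank the outcomes, but not what each outcome costs them. \emph{Distortion} \cite{PR} is the worst-case ratio between the quality of the outcome chosen from the rankings and that of the best outcome. In the metric model \cite{ABEPS}, $n$ voters and $m$ candidates lie in an unknown metric space, and the cost of a candidate is its total distance to the voters.

The best distortion of a deterministic social choice function is 3 \cite{ABEPS,GHS}, and it is attained by a simple linear-time rule \cite{KK}. Much less is known about randomized rules. The conjectured value 2 was refuted by Pulyassary and Swamy \cite{PS} and by Charikar and Ramakrishnan \cite{CR}, who proved a lower bound of $2.11264$. A sequence of papers \cite{CRWW,Frank,Shah,Cai} has brought the upper bound down to $2.1248$. None of the rules in these papers is known to be optimal.

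One rule is optimal by definition: on each election, output a lottery of minimum distortion for that election. Goel, Krishnaswamy and Munagala \cite{GKM} showed that this \emph{instance-optimal} lottery can be found in polynomial time, using a separation oracle that itself solves linear programs. Pulyassary and Swamy \cite{PS} gave a single explicit linear program for it, with $O(m(n+m)^3)$ variables, and used it to find their counterexample. Frank and Lederer \cite{FL} gave a smaller program for evaluating a fixed lottery. For deterministic rules, Kempe \cite{Kempe} interpreted the dual program as a flow problem, as a step toward making the instance-optimal rule combinatorial. We ask how much of this machinery is needed in order to vote optimally.

Our main result is that no linear program has to be solved if we accept a loss of $\eps$. We compute a lottery within $\eps$ of the instance-optimal distortion in $nm\min\{n,m\}\cdot\poly(\log(nm),1/\eps)$ arithmetic operations (Theorem~\ref{thm:main}). For fixed $\eps$, and up to logarithmic factors, this is at most the $3/2$ power of the input size, and it is linear in $m$. The linear dependence is the difficult part: there is one adversary's problem for each of the $m$ possible optimal candidates, and each of them involves all $m$ candidates. We show that, after shared preprocessing, each can be solved approximately in time independent of $m$.

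By applying the algorithm to a few random ballots, we obtain a rule that comes within $\eps$ of the optimal worst-case distortion in $m\cdot\poly(\log m,1/\eps)$ operations, for any number of voters (Theorem~\ref{thm:sample}). The rule does not need to know the optimal value. It therefore inherits the bound $2.1248$, and every future improvement of it, up to $\eps$.

We then show that the loss of $\eps$ is what makes this possible. Computing the exact distortion is P-complete, both for the best lottery and for a single given candidate (Theorem~\ref{thm:P}). Every nonempty rational polytope is affinely isomorphic to the set of optimal lotteries of some election, and a strongly polynomial algorithm for weighted elections would solve Smale's ninth problem \cite{Smale} (Theorem~\ref{thm:univ}). Finally, if the metric is required to be a line, tree or Euclidean metric, with ties allowed as usual, then evaluating a single candidate is NP-hard (Theorem~\ref{thm:NP}).

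We rely on the biased metrics of \cite{CR,CRWW}, and the chains of voters in our algorithm are related to the flows of \cite{Kempe}. Smoothing \cite{Nesterov}, the Frank--Wolfe method \cite{FW} and multiplicative weights \cite{FS} are standard. Our way of summing over chains adapts the rounding of monotone branching programs \cite{MZ} that is used to count knapsack solutions \cite{GKMSVV}. Sampling voters was studied for deterministic rules in \cite{AFP}. We have not tried to optimize the powers of $1/\eps$, which are large, and we do not know whether the factor $\min\{n,m\}$ can be removed.

\section{Preliminaries}

As in \cite{PS}, we call the voters \emph{clients} and the candidates \emph{facilities}. An election $\sigma$ consists of a set $\Cl$ of $n$ clients, a set $\F$ of $m\ge2$ facilities, and a strict ranking $\succ_v$ of $\F$ for each client $v$. We write $i\succeq_v j$ if $i\succ_v j$ or $i=j$. The $r$th facility in the ranking of $v$ is $\alt(v,r)$, and the position of facility $i$ is $\pos_v(i)$. Each client has weight $w_v=1/n$. In a \emph{weighted} election the $w_v$ are arbitrary positive rationals with sum 1; this is a compact way of listing repeated ballots. Random clients are drawn according to $w$, and $\Pr[i\succ j]$ is the weight of the clients who rank $i$ above $j$.

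A pseudometric $d$ on $\Cl\cup\F$ is \emph{consistent} with $\sigma$, written $d\triangleleft\sigma$, if $i\succ_v j$ implies $d(v,i)\le d(v,j)$. Thus ties and colocated points are allowed. For a lottery $q$ over $\F$, let
\[
\dist(q)=\sup_{d\triangleleft\sigma}\frac{\sum_i q_i\sum_v w_v\,d(v,i)}{\min_o\sum_v w_v\,d(v,o)},
\qquad \opt(\sigma)=\min_q\dist(q),
\]
with $0/0=1$. We identify a facility with the lottery concentrated on it. A randomized social choice function (SCF) maps each election to a lottery. The best worst-case distortion of an SCF with $m$ facilities is $D_m=\sup_\sigma\opt(\sigma)$, where $\sigma$ ranges over the elections with $m$ facilities.

Call $x\in\mathbb{R}^{\F}$ \emph{admissible} if $\min_i x_i=0$. One should think of $x_i$ as the distance from $i$ to the optimal facility. Define
\begin{align*}
e_v(i,x)&=\min\{x_j: i\succeq_v j\}, & L(q,x)&=\sum_v w_v\sum_i q_i\,e_v(i,x),\\
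r_v(x)&=\max\{x_i-x_j: i\succeq_v j\}, & R(x)&=\sum_v w_v\,r_v(x).
\end{align*}

\begin{lemma}[\cite{CR,CRWW}]\label{lem:biased}
For $\lambda\ge0$, we have $\dist(q)\le1+2\lambda$ if and only if $L(q,x)\le\lambda R(x)$ for every admissible $x$.
\end{lemma}

We write $\lambda(q)=(\dist(q)-1)/2$ and $\lambda^*=\min_q\lambda(q)$. Since distortion 3 is always achievable, $\lambda^*\le1$. Both $L$ and $R$ are positively homogeneous in $x$. The function $e_v(\cdot,x)$ is nondecreasing down the ranking of $v$, and
\begin{equation}\label{eq:sandwich}
x_i-R(x)\le L(i,x)\le x_i .
\end{equation}
Replacing every $x_j$ by $\min\{x_j,X\}$ does not increase $R(x)$, and it preserves $L(i,x)$ whenever $x_i\le X$.

In Section~\ref{sec:alg} we count comparisons and arithmetic operations on real numbers, including $\exp$, $\ln$ and rounding down. The notation $O^*(\cdot)$ hides factors polynomial in $\log(nm)$ and in the inverse of the accuracy parameter.

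\section{Computing a near-instance-optimal randomized SCF}\label{sec:alg}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given a possibly weighted election $\sigma$ and $\eps\in(0,1)$, computes a lottery of distortion at most $\opt(\sigma)+\eps$ using $O^*(nm\min\{n,m\})$ operations.
\end{theorem}

For most of the proof we work with an additive version of Lemma~\ref{lem:biased}. Let
\[
\gap_\lambda(q)=\max\{L(q,x)-\lambda R(x): x\in[0,1]^{\F}\text{ admissible}\}.
\]
We begin with the adversary, who wants to attain this maximum. We then find a lottery with a small gap, and finally turn a small gap into a bound on the distortion.

\subsection{The adversary's problem}

We use two standard tools. The \emph{soft minimum} of affine functions $a_1,\dots,a_M$, with parameter $\beta>0$, is $-\beta^{-1}\ln\sum_t e^{-\beta a_t}$. It is concave, and it lies between $\min_t a_t-\beta^{-1}\ln M$ and $\min_t a_t$. Its gradient is the average of the $\nabla a_t$ under the \emph{Gibbs distribution}, which gives $t$ probability proportional to $e^{-\beta a_t}$. Its second derivative in a direction $z$ is $-\beta$ times the variance of $\langle\nabla a_t,z\rangle$ under this distribution. This is at least $-\beta b^2$ if $\|z\|_\infty\le1$ and every $\|\nabla a_t\|_1\le b$.

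\begin{lemma}[Frank--Wolfe method]\label{lem:FW}
Let $\Phi$ be a smooth concave function whose second derivative is at least $-C$ in every direction $z$ with $\|z\|_\infty\le1$. Suppose that $\nabla\Phi$ can be evaluated on $[0,1]^p$ with $\ell_1$-error at most $\eta$. Then $\lceil2C/\eta\rceil$ steps, each consisting of one evaluation and $O(p)$ operations, maximize $\Phi$ over $[0,1]^p$ to within $2\eta$.
\end{lemma}
\begin{proof}
Start at any $y_0$ in the cube. Let $z_t$ be a vertex of the cube maximizing the inner product with the estimate of $\nabla\Phi(y_t)$, and set $y_{t+1}=y_t+\theta_t(z_t-y_t)$ with $\theta_t=2/(t+2)$. Put $a_t=\max\Phi-\Phi(y_t)-\eta$. Concavity gives $\langle\nabla\Phi(y_t),z_t-y_t\rangle\ge a_t$, so $a_{t+1}\le(1-\theta_t)a_t+C\theta_t^2/2$. By induction, $a_t\le2C/(t+2)$ for $t\ge1$.
\end{proof}

\begin{lemma}\label{lem:adv}
Given a lottery $q$, $\lambda\in[0,1]$ and $\eta\in(0,1)$, we can find an admissible $x\in[0,1]^{\F}$ with $L(q,x)-\lambda R(x)\ge\gap_\lambda(q)-\eta$ using $O^*(nm\min\{n,m\})$ operations.
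\end{lemma}
\begin{proof}
By rescaling $\eta$, it suffices to achieve error $O(\eta)$. For each facility $o$ we solve the problem with the constraint $x_o=0$, and we keep the best answer. We will use the fact that the gradient of an arithmetic circuit can be computed by one backward pass, at a cost proportional to the size of the circuit.

\medskip\noindent\emph{The case $m\le n$.}
Each $e_v(i,x)$ is a minimum of at most $m$ linear functions, and $-r_v(x)$ is a minimum of at most $m^2$. Replace these by soft minima with $\beta=3\eta^{-1}\ln m$. This changes $L-\lambda R$ by at most $\eta$, and Lemma~\ref{lem:FW} applies with $C=5\beta$. For a client $v$, let $S_r=\sum_{t\ge r}\exp(-\beta x_{\alt(v,t)})$. The smoothed versions of $e_v(\alt(v,r),x)$ and $r_v(x)$ are
\[
-\beta^{-1}\ln S_r\qquad\text{and}\qquad\beta^{-1}\ln\sum_r\exp(\beta x_{\alt(v,r)})\,S_r .
\]
So the smoothed objective and its gradient cost $O(nm)$ operations, and the total over all $o$ is $O^*(nm^2)$.

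\medskip\noindent\emph{The case $n<m$.}
We can now afford only $O^*(n^2)$ operations for each $o$, which may not be enough to write down $x$. We therefore pass to a problem with one variable for each client.

\medskip\noindent\emph{Step 1: chains of clients.}
A \emph{chain} $\omega$ is a finite sequence of clients, possibly empty and possibly with repetitions. Define the set of facilities that it reaches by
\[
F_\emptyset=\{o\},\qquad F_{\omega v}=\{i: i\succeq_v j\text{ for some }j\in F_\omega\}.
\]
For $y\in[0,1]^{\Cl}$, let $y(\omega)$ be the sum of $y$ over the entries of $\omega$. With $h=\lceil1/\eta\rceil$, put
\begin{align*}
E_v(i,y)&=\min\big(\{1\}\cup\{y(\omega): |\omega|\le h,\ i\in F_{\omega v}\}\big),\\
H_o(y)&=\sum_v w_v\Big(\sum_i q_iE_v(i,y)-\lambda y_v\Big).
\end{align*}

Suppose that $x\in[0,1]^{\F}$ has $x_o=0$, and let $y_v=r_v(x)$. By induction, $x_j\le y(\omega)$ for all $j\in F_\omega$. Hence $e_v(i,x)\le E_v(i,y)$, and $H_o(y)\ge L(q,x)-\lambda R(x)$.

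Conversely, given $y$, let
\begin{equation}\label{eq:recover}
x_i=\min\big(\{1\}\cup\{y(\omega)+\eta|\omega|: i\in F_\omega\}\big).
\end{equation}
Then $x_o=0$ and $r_v(x)\le y_v+\eta$. Chains longer than $h$ do not affect \eqref{eq:recover}, so $e_v(i,x)\ge E_v(i,y)$. Thus $L(q,x)-\lambda R(x)\ge H_o(y)-\eta$. To compute $x$, start with $0$ at $o$ and $1$ elsewhere, and apply the update $x_i\leftarrow\min\{x_i,\min_v(y_v+\eta+e_v(i,x))\}$ for $h$ rounds. This costs $O(hnm)$ operations, and we do it only for the best $o$.

It remains to maximize each $H_o$, and to estimate the maximum, to within $O(\eta)$. Each $E_v(i,y)$ is a minimum of at most $(n+2)^h$ affine functions whose gradients have $\ell_1$-norm at most $h$. Let $\Phi_o$ be obtained from $H_o$ by using soft minima with $\beta=h\eta^{-1}\ln(n+2)$, with one term for the constant 1 and one for each chain. Then $|\Phi_o-H_o|\le\eta$, and Lemma~\ref{lem:FW} applies with $C=\beta h^2$. So it suffices to evaluate $\Phi_o$ and $\nabla\Phi_o$ with error $\eta$ in $O^*(n^2)$ operations.

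\medskip\noindent\emph{Step 2: tables shared by all $o$.}
For all clients $u,v$ and all positions $r$, compute
\[
T_{uv}(r)=\max_{t\le r}\ \pos_v(\alt(u,t)).
\]
Also compute the prefix sums of $q$ along every ranking. This costs $O(n^2m)$ operations and does not depend on $o$.

The set $F_{\omega v}$ is an initial segment of the ranking of $v$. Its length $\rho(\omega,v)$ satisfies
\[
\rho(\emptyset,v)=\pos_v(o),\qquad\rho(\omega u,v)=T_{uv}(\rho(\omega,u)).
\]
The smoothed version of $E_v(i,y)$ is $-\beta^{-1}\ln Z_v(\pos_v(i))$, where
\[
Z_v(r)=e^{-\beta}+\sum_{\ell=0}^hZ_{\ell,v}(r),\qquad
Z_{\ell,v}(r)=\sum_{|\omega|=\ell,\ \rho(\omega,v)\ge r}e^{-\beta y(\omega)}.
\]
We call $e^{-\beta y(\omega)}$ the \emph{mass} of $\omega$.

\medskip\noindent\emph{Step 3: rounding the positions.}
Fix $y$, and let $\gamma=\eta/(2h^2)$ and $K=2+\lceil(\beta h+h\ln n)/\ln(1+\gamma)\rceil$. We define labels $\tilde\rho(\omega,v)\ge\rho(\omega,v)$ with two properties. First, for each $v$ and each $\ell\le h$, the chains of length $\ell$ receive at most $K$ distinct labels. Second, the sums $\tilde Z_{\ell,v}$ defined with $\tilde\rho$ in place of $\rho$ satisfy
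\begin{equation}\label{eq:Z}
\tilde Z_{\ell,v}(r)\le(1+\gamma)^\ell Z_{\ell,v}(r)\qquad\text{for all }r.
\end{equation}

For $\ell=0$, take $\tilde\rho=\rho$. Given the labels for length $\ell$, fix $v$ and define provisional labels $\rho'(\omega u,v)=T_{uv}(\tilde\rho(\omega,u))$. Let $Z'(r)$ be the mass of the chains of length $\ell+1$ whose provisional label is at least $r$. The function $T_{uv}$ is nondecreasing. Hence $\rho'\ge\rho$, and for each $r$ there is a position $r_u$ such that $T_{uv}(t)\ge r$ exactly when $t\ge r_u$. It follows that
\[
Z'(r)=\sum_ue^{-\beta y_u}\tilde Z_{\ell,u}(r_u)\le(1+\gamma)^\ell\sum_ue^{-\beta y_u}Z_{\ell,u}(r_u)=(1+\gamma)^\ell Z_{\ell+1,v}(r).
\]

Group the provisional labels $a$ that occur according to the value of $\lfloor\log_{1+\gamma}Z'(a)\rfloor$. Each group consists of consecutive labels in sorted order. There are at most $K$ groups, since $e^{-\beta h}\le Z'(a)\le n^h$. Define $\tilde\rho$ by raising each provisional label to the largest label in its group.

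To check \eqref{eq:Z}, let $a$ be the smallest provisional label that is at least $r$; if there is none, then $\tilde Z_{\ell+1,v}(r)=0$. Let $a'$ be the smallest label in the group of $a$. Then
\[
\tilde Z_{\ell+1,v}(r)=Z'(a')\le(1+\gamma)Z'(a)=(1+\gamma)Z'(r),
\]
which completes the induction.

\medskip\noindent\emph{Step 4: accuracy.}
Define $\tilde Z_v$ and $\tilde\Phi_o$ using $\tilde\rho$, and hold the labels fixed when differentiating. Each soft minimum in $\tilde\Phi_o$ contains all the terms of the corresponding soft minimum in $\Phi_o$. By \eqref{eq:Z}, these terms have Gibbs probability at least $(1+\gamma)^{-h}\ge1-h\gamma$. So the two soft minima differ by at most $h\gamma/\beta\le\eta$, and their Gibbs distributions are within total variation distance $h\gamma$. The gradients therefore differ by at most $2h^2\gamma=\eta$ in $\ell_1$-norm. The same bounds hold for $\tilde\Phi_o$ and $\Phi_o$, because the coefficients $w_vq_i$ sum to 1.

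\medskip\noindent\emph{Step 5: cost.}
We never list the chains. For each $\ell$, $u$ and label $a$, we keep one node that stores the total mass of the chains $\omega$ of length $\ell$ with $\tilde\rho(\omega,u)=a$. For each $v$, this node contributes its mass, multiplied by $e^{-\beta y_u}$, to the provisional label $T_{uv}(a)$. For each pair $(\ell,v)$, forming the groups amounts to sorting at most $nK$ labels and taking suffix sums. Finally, $\tilde Z_v$ is a step function with $O(hK)$ steps, and the total $q$-probability of each step is a difference of two precomputed prefix sums.

We thus build a circuit of size $O(hn^2K)$ for $\tilde\Phi_o$, and evaluate it and its gradient, in $n^2\cdot\poly(\log(n+1),1/\eta)$ operations. The total over all steps of Lemma~\ref{lem:FW} and all $o$ is $O^*(n^2m)$.
\end{proof}

\subsection{From the adversary to a lottery}

\begin{lemma}\label{lem:gap}
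Given $\eta\in(0,1)$, we can compute a lottery $q$ with $\gap_{\lambda^*}(q)\le\eta$ using $O^*(nm\min\{n,m\})$ operations.
\end{lemma}
\begin{proof}
It suffices to achieve $3\eta$. We first describe a test for a given $\lambda\in[0,1]$. Run the multiplicative weights algorithm over the facilities. In round $t$ it proposes a lottery $q^t$, and Lemma~\ref{lem:adv} returns a vector $x^t$. If $L(q^t,x^t)-\lambda R(x^t)\le\eta$, the test succeeds and returns $q^t$, which has $\gap_\lambda(q^t)\le2\eta$. Otherwise each facility $i$ incurs the loss $L(i,x^t)\in[0,1]$.

The test fails if it has not succeeded after $T=O(\eta^{-2}\log m)$ rounds. By then the average regret is at most $\eta$ \cite{FS}. So every lottery $q$ satisfies
\[
\sum_tL(q,x^t)\ge\sum_tL(q^t,x^t)-\eta T>\lambda\sum_tR(x^t),
\]
and Lemma~\ref{lem:biased} gives $\lambda^*>\lambda$.

In particular, the test succeeds for $\lambda=1$. Bisect $[0,1]$, keeping a success at the right endpoint and either $0$ or a failure at the left endpoint. After $\lceil\log_2(1/\eta)\rceil$ steps we have a success at some $\lambda\le\lambda^*+\eta$. Since $R\le1$ on the cube, its lottery has $\gap_{\lambda^*}\le3\eta$.
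\end{proof}

A lottery with a small gap may still have large distortion, because it may put a small probability on a very distant facility. We repair this with a ratification step, similar in spirit to the random referee of \cite{FGMP}. Given a lottery $q$ and an integer $N\ge1$, let $\hat q$ be the distribution of the output of the following procedure, in which all draws are independent.
\begin{quote}
Draw $i$ from $q$, and let $a$ be the top choice of a random client. Draw $N$ more clients. Output $i$ if at least one of them has $i\succeq a$, and output $a$ otherwise.
\end{quote}

\begin{lemma}\label{lem:ratify}
If $\lambda\ge0$ and $\gap_\lambda(q)\le\eta$, then $\lambda(\hat q)\le\lambda+(N+2)\eta+1/N$.
\end{lemma}
\begin{proof}
Fix an admissible $x$. Let $R=R(x)$, $X=(N+2)R$ and $x'_j=\min\{x_j,X\}$. By homogeneity, $L(q,x')\le\lambda R+\eta X$. It therefore suffices to show that, for each fixed $i$, the expected value of $L(\cdot,x)$ at the output is at most $L(i,x')+R/N$.

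Since $x_{\alt(v,1)}\le r_v(x)$, we have $\E[x_a]\le R$. Let $p_a=\Pr[i\succeq a]$.

Suppose first that $x_i\le X$, so that $L(i,x)=L(i,x')$. Clients who rank $a$ above $i$ have $e_v(a,x)\le e_v(i,x)$. Hence $L(a,x)-L(i,x)\le p_ax_a$. The expected increase caused by switching to $a$ is thus at most $\E[(1-p_a)^Np_ax_a]\le R/N$.

Now suppose that $x_i>X$. Given $a$, we keep $i$ with probability at most $Np_a$, and $p_a(x_i-x_a)\le R$ by the definition of $R$. So the expected $x$-value of the output is at most $\E[x_a]+NR\le X-R$. By \eqref{eq:sandwich}, this also bounds the expected value of $L(\cdot,x)$, and $X-R\le L(i,x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil4/\eps\rceil$ and $\eta=\eps/(4N+8)$, and take $q$ from Lemma~\ref{lem:gap}. By Lemma~\ref{lem:ratify}, $\lambda(\hat q)\le\lambda^*+\eps/2$, so $\dist(\hat q)\le\opt(\sigma)+\eps$. To write down $\hat q$ we need $\Pr[i\succeq a]$ for every facility $i$ and every top choice $a$. There are at most $\min\{n,m\}$ distinct top choices, and each costs $O(nm)$ operations.
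\end{proof}

\subsection{A fast SCF with near-optimal worst-case distortion}

We now assume that the SCF can draw the ballot of a random client.

\begin{theorem}\label{thm:sample}
For every $\eps\in(0,1)$ there is a randomized SCF with distortion at most $D_m+\eps$ on every election with $m$ facilities. It reads $O(\eps^{-4}\log m)$ random ballots and uses $m\cdot\poly(\log m,1/\eps)$ operations.
\end{theorem}
\begin{proof}
Let $N=\lceil4/\eps\rceil$, $\eta=\eps/(8N+16)$ and $\Lambda=(D_m-1)/2$. Draw $n'=\lceil\eta^{-2}\ln m\rceil$ independent ballots, and apply Lemma~\ref{lem:gap} to the election that they form. Then run the ratification step on the resulting lottery $q$, using $N+1$ fresh ballots. The bounds on ballots and operations are immediate.

Write $L'$ and $R'$ for the functions of the sampled election, and fix an admissible $x\in[0,1]^{\F}$. The sampled election has $m$ facilities, so its value of $\lambda^*$ is at most $\Lambda$. Hence $L'(q,x)\le\Lambda R'(x)+\eta$ for every sample. We have $\E[R'(x)]=R(x)$. Each $L'(i,x)$ is an average of $n'$ independent variables in $[0,1]$ with mean $L(i,x)$, so Hoeffding's lemma gives
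\[
\E\big[\max_i\,(L(i,x)-L'(i,x))\big]\le\sqrt{\ln m/(2n')}\le\eta .
\]
Thus the lottery $\bar q=\E[q]$ satisfies $L(\bar q,x)\le\Lambda R(x)+2\eta$. As $x$ was arbitrary, $\gap_\Lambda(\bar q)\le2\eta$. The facility that enters the ratification step has distribution $\bar q$, and Lemma~\ref{lem:ratify} completes the proof.
\end{proof}

The dependence on $m$ is optimal up to logarithmic factors, even if ballots may be read in part. Let a \emph{probe} ask for one value $\alt(v,r)$ or $\pos_v(i)$ of a ballot that has been drawn.

\begin{proposition}
Fix $c\in(0,1)$. An SCF that accesses the election only by probing independently drawn ballots, and has distortion at most $3-c$, makes $\Omega(m)$ probes in the worst case.
\end{proposition}
\begin{proof}
Let $\delta=c/5$ and $K=\lfloor\delta m\rfloor$. Choose $o$ uniformly, and take one client for each ranking that has $o$ among its first $K$ facilities. Let $d(v,i)=1$ if $i\succeq_vo$ and $d(v,i)=3$ otherwise, and let all other distances be 2. This is a consistent metric. The average cost of $o$ is 1, and that of every other facility is at least $3-2\delta$.

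As long as no probe has involved $o$, it is uniform among the facilities not yet encountered, and its position in each ballot is uniform among the unrevealed positions in the top $K$. Hence an SCF making $Q$ probes outputs $o$ with probability at most $(Q+1)/(K-Q)$. If $Q+1\le\delta K/2$, this is at most $\delta$, and the expected average cost is at least $3-4\delta>3-c$.
\end{proof}

\section{Lower bounds for computing the distortion exactly}

The metrics in the dual solution of \cite{PS} are simple: after scaling, all of their distances lie in $\{0,1,2,3\}$. We show that in general both the adversary's problem and the choice of a lottery can encode arbitrary linear constraints.

\subsection{P-completeness}\label{sec:P}

\begin{theorem}\label{thm:P}
Given an unweighted election $\sigma$ and a rational $D$, it is P-complete under logspace reductions to decide whether $\opt(\sigma)\ge D$. The same holds for deciding whether $\dist(s)\ge D$ for a given facility $s$.
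\end{theorem}

Both problems are in P by linear programming \cite{GKM,PS}. We first show how to transfer information about one facility to the optimal lottery of a larger election.

Let $\sigma$ be an unweighted election on $I\cup\{s\}$, and define
\[
\tau=\min\{R(x)+3(1-L(s,x)): x\in[0,1]^{I\cup\{s\}}\text{ admissible},\ x_s=1\}.
\]
Form an election $\sigma^+$ with a new facility $t$ and four groups of $n$ clients. The first group has the rankings of $\sigma$, with $t$ added at the bottom. The other three groups rank
\[
t\succ s\succ I,\qquad s\succ I\succ t,\qquad s\succ t\succ I,
\]
respectively, with $I$ in an arbitrary order.

\begin{lemma}\label{lem:wrap}
If $\tau\le2/3$, then $\opt(\sigma^+)=1+4/(6+\tau)$.
\end{lemma}
\begin{proof}
Write $L^+$ and $R^+$ for the functions of $\sigma^+$. For the lower bound, let $q$ be an optimal lottery for $\sigma^+$, let $\lambda=\lambda(q)$, and let $q_I=\sum_{i\in I}q_i$. The vector that is $0$ at $t$ and $1$ elsewhere gives
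\[
q_s+2q_I\le3\lambda .
\]
Next, take $x$ attaining $\tau$, and set $x_t=1$. Then $4L^+(q,x)\ge q_sL(s,x)+2q_t$ and $4R^+(x)\le R(x)+3$. Since $q_s\le3\lambda$,
\[
q_s+2q_t\le\lambda(R(x)+3)+q_s(1-L(s,x))\le\lambda(3+\tau).
\]
Adding the two displayed inequalities gives $\lambda\ge2/(6+\tau)$.

For the upper bound, let $\lambda=2/(6+\tau)$, $q_s=3\lambda$ and $q_t=\lambda\tau/2$, so that $q_s+q_t=1$. We check that $L^+(q,x)\le\lambda R^+(x)$ for every admissible $x$. If $x_t=0$, then $4L^+\le q_sx_s$ and $4R^+\ge3x_s$. If $x_s=0$, then $4L^+\le3q_tx_t\le\lambda x_t$ and $4R^+\ge x_t$.

Otherwise $x$ vanishes somewhere on $I$. With $X=\max\{x_s,x_t\}$, we have
\[
4L^+(q,x)\le\lambda(3L(s,x)+\tau X),\qquad4R^+(x)\ge R(x)+2X+x_s .
\]
Truncating $x$ at $x_s$ and rescaling shows that $R(x)\ge3L(s,x)+(\tau-3)x_s$. Hence
\[
4(\lambda R^+(x)-L^+(q,x))\ge\lambda(2-\tau)(X-x_s)\ge0.\qedhere
\]
\end{proof}

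\begin{proof}[Proof of Theorem~\ref{thm:P}]
Consider systems of the form
\begin{equation}\label{eq:cover}
z\ge0,\qquad\sum_{\alpha\in S_b}z_\alpha=1\quad(b=1,\dots,M),
\end{equation}
where $1\le|S_b|\le3$. Deciding feasibility is P-hard, by the usual reduction from evaluating a circuit with AND and NOT gates \cite{Ladner}. Indeed, give each wire two variables with $a+\bar a=1$. Fix the inputs, and require the output to be 1, by equations with one variable. For a NOT gate with input $a$ and output $c$, impose $a+c=1$. For an AND gate with inputs $a,a'$ and output $c$, use new variables $p_1,p_2,p_3$ and impose
\[
c+\bar a+p_1=1,\qquad c+\bar a'+p_2=1,\qquad p_1+a'+p_3=1 .
\]
These say that $a+a'-1\le c\le\min\{a,a'\}$, which forces the correct value of $c$.

We turn \eqref{eq:cover} into an election $\sigma$. For each $b$, create a \emph{block} of $|S_b|+1$ facilities. The \emph{base order} lists the blocks one after another, followed by a facility $s$. Label the adjacent pairs inside block $b$ with the elements of $S_b$, one each. The other $M$ adjacent pairs are \emph{links}. Each client modifies the base order according to its type.
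\begin{itemize}
\item Clients of type $\alpha$ swap every pair labelled $\alpha$. There is one for each set that contains $\alpha$.
\item Clients of type $*$ reverse every block. There are $M$ of them.
\item Clients of type $0$ swap every link. There are $4M$ of them.
\end{itemize}
The total number of clients satisfies $n\ge6M$.

Let $x$ be admissible with $x_s=1$. Let $y_\alpha,y_*,y_0\ge0$ be numbers that bound $x_i-x_j$ whenever the clients of the corresponding type rank $i$ above $j$, and write $y(S_b)=\sum_{\alpha\in S_b}y_\alpha$. Follow the base order from a zero of $x$ to $s$. The increase of $x$ is at most $\min\{y_*,y(S_b)\}$ inside block $b$, and at most $y_0$ across a link. Hence $1\le\sum_b\min\{y_*,y(S_b)\}+My_0$, which rearranges to
\begin{equation}\label{eq:chain}
\sum_b\big(y_*+y(S_b)\big)+4My_0\ \ge\ 2+\sum_b|y_*-y(S_b)|+2My_0 .
\end{equation}
If the left side equals 2, then
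\begin{equation}\label{eq:tight}
y_0=0\qquad\text{and}\qquad y(S_b)=y_*=1/M\ \text{ for all }b,
\end{equation}
so $z_\alpha=My_\alpha$ solves \eqref{eq:cover}. When the $y$'s are the values $r_v(x)$, the left side of \eqref{eq:chain} is $nR(x)$. Thus $R(x)\ge2/n$, with equality only if \eqref{eq:cover} is feasible.

Conversely, suppose that $z$ solves \eqref{eq:cover}. Let $x$ start at 0, increase by $z_\alpha/M$ across each pair labelled $\alpha$, and stay constant across links. Then $x_s=L(s,x)=1$ and $R(x)=2/n$.

By truncation and scaling, $\lambda(s)$ is the maximum of $L(s,x)/R(x)$ over the compact set in the definition of $\tau$, and $L(s,x)\le1$ on this set. Therefore
\[
\dist(s)\le n+1\qquad\text{and}\qquad\tau\ge2/n,
\]
and in each case equality holds exactly when \eqref{eq:cover} is feasible. This proves the second claim of the theorem.

The vector that is 0 on the first facility and 1 elsewhere shows that $\tau\le2M/n\le1/3$. By Lemma~\ref{lem:wrap}, we have $\opt(\sigma^+)\ge1+4/(6+2/n)$ exactly when \eqref{eq:cover} is feasible. All of these constructions use logarithmic space.
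\end{proof}

\subsection{Every linear program is a weighted election}

Let $\Delta_k$ denote the probability simplex in $\mathbb{R}^k$.

\begin{theorem}\label{thm:univ}
Let $P=\{z\in\Delta_k:Bz\le0\}$, where $B$ is a rational matrix. In strongly polynomial time, one can construct a weighted election $\sigma$ and a number $D\le\opt(\sigma)$ such that the lotteries of distortion $D$ are exactly the image of $P$ under an explicit injective affine map. Consequently:
\begin{enumerate}
\item[(a)] Every nonempty rational polytope is affinely isomorphic to the set of instance-optimal lotteries of some election.
\item[(b)] An instance-optimal lottery of a weighted election can be computed in strongly polynomial time if and only if linear programs can be solved in strongly polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
We encode the matrix in the pairwise margins, in the spirit of McGarvey \cite{McG}. We then have to show that the metrics impose no constraints beyond the intended ones.

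\medskip\noindent\emph{Normalization.}
By adding coordinates that are forced to be zero, assume that $k\ge10$. Let
\[
\kappa=\frac1{10k^2},\qquad\lambda_0=\frac12-\frac1{4k},\qquad D=1+2\lambda_0 .
\]
Let $P'$ be the image of $P$ under the map $q_j=(1-\kappa)/k+\kappa z_j$. Every $q\in P'$ has $|q_j-1/k|\le\kappa$ for all $j$. Rewrite the constraints $Bz\le0$ and $z\ge0$ in terms of $q$, and make them homogeneous using $\sum_jq_j=1$. This gives $P'=\{q\in\Delta_k:Aq\le0\}$. Append $2k$ zero rows to $A$, and scale $A$ so that its entries have absolute value at most $\kappa/3$. Let $p\ge20$ be its number of rows. For each row $o$ and column $j$, put
\[
\pi_{oj}=\frac k{k-1}\Big(\lambda_0-\frac1{p-1}\Big)+\frac1{k-1}\sum_{j'}A_{oj'}-A_{oj}.
\]
The first term lies in $[0.42,0.53]$, and the rest has absolute value at most $\kappa$. So $\pi_{oj}\in[0.4,0.55]$.

\medskip\noindent\emph{The election.}
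The facilities are the rows and the columns of $A$. To generate a random ballot, choose independently and uniformly a row $a$, a column $j$ and a number $U\in[0,1]$. Call a row $o\ne a$ \emph{high} if $U\le\pi_{oj}$, and \emph{low} otherwise. The ballot is
\[
a\ \succ\ j\ \succ\ \text{high rows}\ \succ\ \text{other columns}\ \succ\ \text{low rows}.
\]
An independent fair coin decides whether the three groups are listed by increasing or by decreasing index. At most $2kp(p+1)$ ballots arise, and their probabilities are found by sorting the $\pi_{oj}$. These ballots and probabilities form $\sigma$.

For distinct columns $j,j'$ we have $\Pr[j\succ j']=1/2$. For a zero row $o$ and another row $o'$ we have $\Pr[o\succ o']\ge1/2-\kappa\ge\lambda_0$, and this probability is exactly $1/2$ if $o'$ is also a zero row. For a row $o$ and a column $j$,
\begin{equation}\label{eq:margin}
\Pr[o\succ j]=\frac1p+\Big(1-\frac1p\Big)\frac1k\sum_{j'\ne j}\pi_{oj'}=\Big(1-\frac1p\Big)\Big(\lambda_0+\frac{A_{oj}}k\Big).
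\end{equation}

\medskip\noindent\emph{Lotteries of distortion at most $D$ lie in $P'$.}
For a row $o$, the vector that is 0 at $o$ and 1 elsewhere gives
\begin{equation}\label{eq:row}
\sum_iq_i\Pr[o\succ i]\le\lambda(q)(1-1/p).
\end{equation}
Average this over the $2k$ appended rows. Each column then has coefficient $\lambda_0(1-1/p)$. Each row has coefficient at least $\lambda_0$; for an appended row the coefficient is $\frac12(1-\frac1{2k})=\lambda_0$. Hence $\lambda(q)\ge\lambda_0$, and equality forces $q$ to be supported on the columns. In that case \eqref{eq:margin} and \eqref{eq:row} give $Aq\le0$.

\medskip\noindent\emph{Lotteries in $P'$ have distortion at most $D$.}
Let $q\in P'$, let $x$ be admissible with $x_o=0$, and put $I_\theta=\{i:x_i\le\theta\}$ for $\theta\ge0$. We have $e_v(j,x)>\theta$ exactly when $v$ ranks all of $I_\theta$ above $j$. We have $r_v(x)>\theta$ whenever $v$ ranks a facility outside $I_\theta$ above $o$. Integrating over $\theta$, as in \cite{CRWW}, it suffices to prove that
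\begin{equation}\label{eq:level}
\sum_jq_j\Pr[i\succ j\text{ for all }i\in I]\ \le\ \lambda_0\Pr[i\succ o\text{ for some }i\notin I]
\end{equation}
for every set $I\ni o$. Let $J$ be the set of columns outside $I$, and let $f=|J|/k$. Only columns in $J$ contribute to the left side, so we may assume that $J\ne\emptyset$. There are four cases.
\begin{enumerate}
\item \emph{$o$ is a row and $f=1$.} The right side is $\lambda_0(1-1/p)$. This bounds the left side, by \eqref{eq:margin} and $Aq\le0$.

\item \emph{$o$ is a row and $f\le1-1/k$.} If $o$ is not the top choice, then it is below a member of $J$ whenever the first column is in $J$ or $o$ is low. So the right side is at least $\lambda_0(1-1/p)(f+0.4/k)$. Since $q(J)\le f+0.1/k$, equation \eqref{eq:margin} bounds the left side by $(1-1/p)(\lambda_0(f+0.1/k)+\kappa)$, which is smaller.

\item \emph{$o$ is a column and $I$ contains no row.} The right side is $\lambda_0$, since every top choice is a row. The left side is at most $(1-q_o)/2\le\lambda_0$.

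\item \emph{$o$ is a column and $I$ contains a row $o'$.} The right side is at least $\lambda_0f$. To be above any column, $o'$ must be the top choice or high. Given the order of the columns, this has probability at most $1/p+0.55\le0.6$. So the left side is at most $0.3\,q(J)\le0.31f\le\lambda_0f$.
\end{enumerate}
This proves \eqref{eq:level}, and with it the main claim.

\medskip\noindent\emph{Consequences.}
Every rational polytope is affinely isomorphic to one of the form $P$, and rational weights can be replaced by repeated ballots. This gives (a).

The ``if'' direction of (b) follows by inserting the weights into the linear program of \cite{PS}. Conversely, an algorithm for optimal lotteries lets us find a point of $P$ or conclude that $P$ is empty: compute an optimal lottery and test whether it lies in $P'$. This is enough for linear programming (compare \cite{Adler}). To decide whether $Wz=b$ has a solution $z\ge0$, search the simplex for a point $(z,\theta)$ with $Wz=\theta b$. If there is none, the system is infeasible. If $\theta>0$, it is feasible. If $\theta=0$, then $z$ is a nonzero nonnegative vector in the kernel of $W$, so the sign constraints on its support can be dropped without affecting feasibility. Eliminate these free variables by Gaussian elimination, which is strongly polynomial, and repeat. Each round removes at least one variable.
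\end{proof}

\subsection{Line, tree and Euclidean metrics}

Distortion 2 is achievable on the line \cite{AP}, and one might expect the adversary's problem to become easier there as well. In fact, restricting the metric turns the linear system \eqref{eq:cover} into an integer program.

\begin{theorem}\label{thm:NP}
Restrict the supremum in the definition of $\dist$ to consistent pseudometrics from one of the following classes: subsets of trees, subsets of $\mathbb{R}^k$ with the Euclidean distance for a fixed $k\ge1$, or subsets of Euclidean spaces of arbitrary dimension. Then it is NP-hard to decide whether $\dist(s)\ge D$, given an unweighted election, a facility $s$ and a rational $D$.
\end{theorem}
\begin{proof}
It is NP-hard to decide whether \eqref{eq:cover} has a $0/1$ solution when every $|S_b|=3$; this is one-in-three satisfiability without negations \cite{GJ}. Repeat each set three times, and construct the election $\sigma$ of Section~\ref{sec:P}, labelling the three blocks of each set by its three cyclic rotations. We claim that the restricted distortion of $s$ reaches the upper bound $n+1$ exactly when there is a $0/1$ solution.

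Given such a solution, we place the election on a line. Put the clients of type $*$, and those of the types $\alpha$ with $z_\alpha=1$, at $1/2$. There are $2M$ such clients. Put all other clients at 0. Split block $b$ in the middle of the pair whose label has $z_\alpha=1$, and put the earlier part at $-(b-1)$ and the later part at $b$. Put $s$ at $-M$.

A client at $1/2$ is at distance $b-1/2$ from all of block $b$, and at distance $M+1/2$ from $s$. For a client at 0, the distances are nondecreasing along the base order, and they are equal on every pair that the client swaps. So the placement is consistent. The first facility has total cost $M$, and $s$ has total cost $(n+1)M$.

Conversely, suppose that the restricted distortion is $n+1$. Take metrics whose ratios tend to $n+1$, all with the same optimal facility $o$, and scale them so that $d(o,s)=1$. Write $x_i=d(o,i)$. Whenever $i\succ_vj$,
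\begin{equation}\label{eq:tri}
x_i\le d(o,v)+d(v,i)\le d(o,v)+d(v,j)\le2d(o,v)+x_j .
\end{equation}
Since $\sum_vd(v,s)\le\sum_vd(v,o)+n$, the sums $\sum_vd(v,o)$ are bounded. Every adjacent pair of the base order is ranked in both ways, so \eqref{eq:tri} bounds all distances. Each of our classes of finite pseudometrics is closed under limits. We may therefore pass to a consistent limit $d$ in the class, with $d(o,s)=1$ and $\sum_vd(v,o)\le1$.

For each type, choose a client nearest to $o$. Denote these clients by $v_\alpha,v_*,v_0$, and let $y_\alpha,y_*,y_0$ be twice their distances to $o$. By \eqref{eq:tri}, inequality \eqref{eq:chain} applies. Its left side is at most $2\sum_vd(v,o)\le2$, so \eqref{eq:tight} holds. In particular, $v_0$ is located at $o$, and hence so is its top choice, the first facility. As $x_s=1=\sum_by(S_b)$, the value of $x$ must increase by exactly $y_\alpha$ across each pair labelled $\alpha$, and by exactly $y_*$ across each block.

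All of our spaces have unique geodesics, which we denote by $[\cdot,\cdot]$. Equality throughout \eqref{eq:tri} implies that $v\in[o,i]$ and $o\in[v,j]$. Each $\alpha$ labels the last pair of some block, so both $v_\alpha$ and $v_*$ lie on the geodesic from $o$ to the last facility of that block. Since $y_\alpha\le y_*$, it follows that every $v_\alpha$ lies on $[o,v_*]$.

Any two elements of a set $S_b$ label consecutive pairs in some block. Call them $\alpha$ and $\alpha'$, in that order, and let $j$ be the facility shared by the two pairs. Then $v_\alpha\in[o,j]$ and $o\in[v_{\alpha'},j]$, so $o\in[v_{\alpha'},v_\alpha]$. As both clients lie on $[o,v_*]$, one of them is located at $o$. Thus each set contains at most one $\alpha$ with $y_\alpha>0$. By \eqref{eq:tight}, $z_\alpha=My_\alpha$ is a $0/1$ solution.
\end{proof}

\end{document}
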